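\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{The Cost of a Repeated Demand in Single-Server Individually-Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper introduces the problem of single-server Individually-Private Information Retrieval with side information (IPIR) under a repeated demand. A server stores $K$ messages whose contents are renewed in every round. A user follows the same $D$ messages, and in each round knows a fresh, uniformly random set of $M$ others. The whole history of queries must reveal nothing about whether any given index is demanded. For one round, the best linear schemes are known to download asymptotically a fraction $D/(D+M)$ of the dataset. We ask how long this fraction can be sustained, for fixed $D,M$ and $K\to\infty$, when non-linear schemes are also allowed. We show that it can be sustained forever if and only if $D$ divides $M$. Otherwise, it lasts for at most $\log_d D$ rounds, where $d=D/\gcd(D,M)$. When $d=2$, $D$ is a power of two, and the field is large enough, a scheme based on reflection groups attains this limit for infinitely many $K$. For all $M\leq D$, we prove that the optimal long-run download is $(1-M/(2D))K+O(1)$ messages per round. For $M>D$, we determine it asymptotically within a factor of $25/24$.
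\end{abstract}

\section{Introduction}
In this work, we study single-server Individually-Private Information Retrieval with side information (IPIR) when the user returns with the same demand. We call this problem \emph{repeated IPIR}. A server holds the current messages of $K$ sources, such as news feeds or stock prices, and a user subscribes to $D$ of them. In each round, the user happens to know the current messages of $M$ other sources, for instance by overhearing them. The user wants to download as little as possible, while a server that remembers all queries learns nothing about whether any one source is a subscription.

The one-round problem was introduced in~\cite{HKRS}, and was studied further in~\cite{HS21,HS22}. Heidarzadeh and Sprintson~\cite{HS22} proved that every linear scheme downloads at least $DK/(D+M)$ messages. Their Group-and-Code scheme meets this bound when $T=(D+M)/\gcd(D,M)$ divides $K$. It splits the dataset into groups of size $T$, and places $d=D/\gcd(D,M)$ demanded messages in each group that the user decodes.

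Individual privacy allows a query to reveal correlations between the demanded indices, and these correlations become harmful when the demand is repeated. Suppose that $D=2$ and $M=1$, and that Group-and-Code is run twice, independently. The demanded pair shares a group in both rounds, whereas the expected number of other such pairs is bounded as $K$ grows. Two queries thus reduce the demand to a short list. Schemes with \emph{joint privacy}, whose query is independent of the entire demand, can be repeated safely. However, they download $K-M$ messages whenever $D>M$~\cite{HGKRS}.

Other multi-round retrieval problems have been considered before. In online retrieval~\cite{KKHS}, the dataset is fixed and the user requests one new message per round. The work in~\cite{HSreuse} protects part of the side information so that it can be used again. ON-OFF and intermittent privacy~\cite{NYE,YE} deal with correlated single-message requests without side information. To our knowledge, the cost of keeping a multi-message demand individually private over several rounds has not been studied.

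We show that, for fixed $D,M$ and large $K$, the one-round cost survives unlimited repetition exactly when $D\mid M$. In all other cases it survives for at most $\log_d D$ rounds, and this bound is attained for an infinite family of parameters. We also give a scheme that stays private forever and asymptotically downloads at most $9/8$ times the one-round cost. For $M\leq D$, this scheme is optimal in the long run up to an additive constant. All of our converse bounds hold for non-linear schemes.

Our proofs use several known ideas. The starting point is a linear-scheme bound of~\cite{HS22}, which we rederive for general schemes by combining the random ordering of the Caro--Wei argument~\cite{AS} with Edmonds' greedy vectors~\cite{Edmonds}. The groups that we extract from near-optimal schemes are analogous to the repair groups of optimal locally recoverable codes~\cite{GHSY}. The long-run converse uses the argument behind Shearer's inequality~\cite{CGFS}. Its factor of $1/2$ has precedents in Hollmann's rate bound for storage codes~\cite{Hollmann} and in a rank bound of~\cite{KKHS}. Our long-run scheme combines the sums of Partition-and-Code~\cite{KGHES} with fixed decoy sets, a defense known from anonymous communication~\cite{WSF} and secure aggregation~\cite{SAGJA}.

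\section{Problem Setup}
We write $[i]$ for $\{1,\dots,i\}$, and use bold-face symbols for the random variables of a protocol. Let $D\geq2$, $M\geq1$, $K\geq D+M$, and $N\geq1$ be integers, and let
\[
d:=\frac{D}{\gcd(D,M)},\qquad T:=\frac{D+M}{\gcd(D,M)},\qquad \mu:=\frac MD .
\]
Asymptotic notation refers to $K\to\infty$ with all other parameters fixed.

In round $t\in[N]$, the server stores the messages $\bX_{t,1},\dots,\bX_{t,K}\in\mathbb{F}_q^n$. For $U\subseteq[K]$, let $\bX_{t,U}$ denote the messages of round $t$ with indices in $U$. The user knows $\bX_{t,\bS_t}$ and wants $\bX_{t,\bW}$. The model rests on the following assumptions:
\begin{enumerate}
\item The messages of all rounds are independent and uniform. Each has entropy $B:=n\log_2q$.
\item The demand $\bW$ is a uniformly random $D$-subset of $[K]$, and is the same in all rounds.
\item Given $\bW$, the sets $\bS_1,\dots,\bS_N$ are independent and uniformly random $M$-subsets of $[K]\setminus\bW$. The user learns $\bS_t$ in round $t$.
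\item The index sets are independent of the messages. The server knows their distribution and the protocol, but not their realizations.
\end{enumerate}

In round $t$, the user sends a query $\bQ_t$ from a finite set. We write $\bQ^t:=(\bQ_1,\dots,\bQ_t)$. The query is a stochastic function of $(\bW,\bS_1,\dots,\bS_t,\bQ^{t-1})$. The answer $\bA_t$ is an arbitrary deterministic function of $\bQ^t$ and $\bX_{t,[K]}$. For every $t$, a protocol must satisfy the \emph{recoverability condition}
\[
H(\bX_{t,\bW}\mid \bA_t,\bQ^t,\bW,\bS_t,\bX_{t,\bS_t})=0
\]
and the \emph{individual privacy condition}
\[
\PP(i\in\bW\mid\bQ^t)=D/K\quad\text{for all } i\in[K].
\]

The \emph{cost} of a protocol is its average download per round, measured in messages, i.e., $\frac1{NB}\sum_{t}H(\bA_t\mid\bQ^t)$. Let $L_N(K)$ be the infimum of the cost over all $N$-round protocols. The corresponding capacity is $D/L_N(K)$.

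Any block of consecutive rounds is itself a protocol: the user can simulate the earlier rounds and include their queries in the first query of the block. Hence $NL_N(K)$ is superadditive in $N$, and Fekete's lemma shows that the \emph{long-run cost}
\[
L_\infty(K):=\lim_{N\to\infty}L_N(K)=\sup_N L_N(K)
\]
exists. For $N\leq\infty$, let $\ell_N:=\liminf_{K\to\infty}L_N(K)/K$. We say that the one-round cost is \emph{sustained for $N$ rounds} if $\ell_N=D/(D+M)$. Our goal is to find out when this happens, and to determine $L_\infty(K)$.

\section{Main Results}
Theorems~\ref{thm:life} and~\ref{thm:long} are converse bounds, and hold for all $q$ and $n$. Theorems~\ref{thm:col} and~\ref{thm:refl} are achievability results. The proofs are given in Sections~\ref{sec:life}--\ref{sec:refl}.

\begin{theorem}\label{thm:life}
For all $D,M,N$, we have $\ell_N\geq D/(D+M)$. The inequality is strict if $d^N>D$.
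\end{theorem}

The main content of Theorem~\ref{thm:life} is the strict inequality. We show that a near-optimal round links each demanded index to at least $d-1$ others. Because the side information is fresh, none of these indices can have been linked to each other before. The linked clusters inside the demand therefore grow by a factor of $d$ in each round.

\begin{theorem}\label{thm:long}
For all $K,D,M,N$, we have
\begin{align}
L_\infty(K)&\geq\Big(1-\frac{M}{2D}\Big)K-\frac{(D-1)MK}{2(K-D)},\label{eq:long}\\
\ell_N&\geq 1-\frac M{2D}-\frac{3\log_2D}{2N}.\label{eq:finite}
\end{align}
\end{theorem}

To prove Theorem~\ref{thm:long}, we show that a round saves at most $MK/(2D)$ messages, apart from a term that measures the correlations it reveals. We then bound the sum of these terms over all rounds.

For the next result, write $\mu=k+\theta$, where $k$ is an integer and $0\leq\theta<1$, and let
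\[
c:=\frac{1-\theta}{k+1}+\frac{\theta}{k+2}.
\]

\begin{theorem}\label{thm:col}
For all $D,M$ and every field, there is a linear protocol that can be run for any number of rounds at cost at most $cK+O(1)$. The additive constant depends only on $D$ and $M$.
\end{theorem}

In this protocol, which we call \emph{Column-and-Code}, the user reveals a collection of disjoint possible demands once. The later queries reveal nothing further.

\begin{theorem}\label{thm:refl}
Suppose that $d=2$, $2^N\mid D$, and $q\geq T$. There is an integer $K_0$ such that, for all multiples $K$ of $K_0$, some linear $N$-round protocol has cost $DK/(D+M)+O(1)$.
\end{theorem}

This protocol, which we call \emph{Reflect-and-Code}, uses the answers of Group-and-Code. The partitions of the different rounds are coordinated by a finite quotient of a reflection group.

Note that $c=D/(D+M)$ if $D\mid M$, that $c=1-M/(2D)$ if $M\leq D$, and that $\ell_\infty\geq\ell_N$ for all $N$. The four theorems therefore give the following.

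\begin{corollary}\label{cor}
\begin{enumerate}
\item $\ell_\infty=D/(D+M)$ if and only if $D\mid M$.
\item If $M\leq D$, then $L_\infty(K)=(1-M/(2D))K+O(1)$.
\item If $d=2$, $D$ is a power of two, and $q\geq T$, then the one-round cost is sustained for $N$ rounds if and only if $N\leq\log_2D$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $M<D$, the side information saves about $MK/(D+M)$ messages in one round, and about $MK/(2D)$ messages per round in the long run. When $M$ is much smaller than $D$, repetition thus nearly halves the saving. The saving nevertheless remains linear in $K$, whereas joint privacy saves only $M$ messages. If $\gcd(D,M)=1$, the one-round cost cannot be sustained even for two rounds.
\end{remark}

\begin{remark}
The factor $\log_2D$ in~\eqref{eq:finite} has the right order. For $D=2M=2^N$ and $q\geq3$, Theorem~\ref{thm:refl} gives $\ell_N=2/3$, which equals $1-M/(2D)-(\log_2D)/(12N)$.
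\end{remark}

\begin{remark}
The ratio of $c$ to $D/(D+M)$ is $1+\theta(1-\theta)/((k+1)(k+2))$. This is always at most $9/8$, and is at most $25/24$ when $M>D$. For $M>D$ with $D\nmid M$, we prove only that $D/(D+M)<\ell_\infty\leq c$, and the exact value remains open. We also make no claim that the bound of $\log_dD$ rounds is attained when $d\geq3$.
\end{remark}

\section{Proof of Theorem~\ref{thm:life}}\label{sec:life}
The notation introduced here is also used in Section~\ref{sec:long}. Fix a protocol and a round $t$, and condition on a realization of $\bQ^t$. For $U,V\subseteq[K]$, let
\[
f(U):=H(\bX_{t,U}\mid\bA_t)/B,\qquad f(U\mid V):=f(U\cup V)-f(V).
\]
The function $f$ is monotone and submodular, and $0\leq f(U)\leq|U|$. Since the messages are independent of the queries, the download in this round is $K-f([K])$ messages.

A \emph{candidate} is a pair $F=(W_F,S_F)$ that $(\bW,\bS_t)$ takes with positive conditional probability. Its \emph{weight} $x_F$ is $K/D$ times this probability. We call the elements of $S_F$ the \emph{helpers} of $F$. When $F$ is used as a set, it stands for $W_F\cup S_F$. Let $\beta_i:=\sum_{F:\,i\in S_F}x_F$. Recoverability, individual privacy, and counting give, respectively,
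\begin{equation}\label{eq:basic}
f(W_F\mid S_F)=0,\qquad\sum_{F:\,i\in W_F}x_F=1,\qquad\sum_{i}\beta_i=\mu K .
\end{equation}
For a vector $y\in\mathbb{R}^K$, write $y(U):=\sum_{i\in U}y_i$.

\begin{lemma}\label{lem:base}
There is a vector $y$ such that $0\leq y_i\leq\beta_i/(1+\beta_i)$ for all $i$, $y(U)\leq f(U)$ for all $U$, and $y([K])=f([K])$.
\end{lemma}

\begin{proof}
Give each candidate $F$ an independent exponential clock of rate $x_F$. When it rings, append to a list the unlisted elements of $S_F$, and then the unlisted elements of $W_F$. Every index is eventually listed. Let $Y_i:=f(\{i\}\mid\text{indices listed before }i)$. The chain rule and submodularity give $Y(U)\leq f(U)$, with equality for $U=[K]$.

By~\eqref{eq:basic}, $Y_i=0$ unless $i$ is a helper of the first candidate containing $i$ to ring. This event has probability $\beta_i/(1+\beta_i)$. Since $0\leq Y_i\leq1$, we can take $y:=\E Y$.
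\end{proof}

Let $J:=D+M$ and $\rho:=M/J=\mu/(1+\mu)$. For $\beta\geq0$, we have
\[
\frac{\beta}{1+\beta}=\rho+\frac{\beta-\mu}{(1+\mu)^2}-\frac{(\beta-\mu)^2}{(1+\mu)^2(1+\beta)}.
\]
Summing this identity over the $\beta_i$ gives
\begin{equation}\label{eq:deficit}
\delta_t:=\rho K-f([K])=\sum_i\frac{(\beta_i-\mu)^2}{(1+\mu)^2(1+\beta_i)}+\sum_i\Big(\frac{\beta_i}{1+\beta_i}-y_i\Big).
\end{equation}
All terms on the right are nonnegative. The download is $DK/J+\delta_t$, so the first assertion of the theorem follows.

The next lemma expresses the freshness of the side information. Given a graph $G$ on $[K]$, call a candidate $F$ \emph{crowded} if one of its helpers is within distance $D$ of another element of $F$.

\begin{lemma}\label{lem:fresh}
Suppose that $G$ is determined by $\bQ^{t-1}$, and that its degrees are bounded by a constant $\Lambda$. Then the expected total weight of the crowded candidates in round $t$ is $O(1)$.
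\end{lemma}

\begin{proof}
The expected weight is $K/D$ times the probability that $(\bW,\bS_t)$ is crowded. Given $(\bW,\bQ^{t-1})$, draw the elements of $\bS_t$ one at a time. Each is uniform over more than $K-J$ indices. At most $J(\Lambda+1)^D$ of these are within distance $D$ of $\bW$ or of an earlier helper. The probability is therefore $O(1/K)$.
\end{proof}

Now assume that $\ell_N=D/J$. We need to show that $d^N\leq D$. Along some sequence $K\to\infty$, there are protocols with $\E\delta_t=o(K)$ for every $t\in[N]$. Let $\epsilon:=1/(7J^3)$, and call an index $i$ \emph{bad} in round $t$ if $|\beta_i-\mu|>\epsilon$ or $|y_i-\rho|>2\epsilon$.

If $|\beta_i-\mu|>\epsilon$, then the $i$th term of the first sum in~\eqref{eq:deficit} is at least a positive constant times $1+\beta_i$. For any other bad index, $|\beta_i/(1+\beta_i)-\rho|\leq\epsilon$, so the $i$th term of the second sum exceeds $\epsilon$, while $1+\beta_i$ is bounded. Thus,
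\begin{equation}\label{eq:bad}
\E\sum_{i\text{ bad}}(1+\beta_i)=o(K).
\end{equation}

We construct graphs $G_0\subseteq G_1\subseteq\dots\subseteq G_N$ on $[K]$, with bounded degrees, such that $G_0$ has no edges and $G_t$ is determined by $\bQ^t$. Suppose that $G_{t-1}$ is given. A candidate of round $t$ is \emph{good} if it contains no bad index and is not crowded with respect to $G_{t-1}$. The candidates containing $i$ have total weight $1+\beta_i$. Hence, by~\eqref{eq:bad} and Lemma~\ref{lem:fresh}, the candidates that are not good have expected total weight $o(K)$.

An index is \emph{regular} if it is not bad, and the candidates that contain it and are not good have total weight at most $\epsilon$. Each candidate has $J$ elements, so the expected number of indices that are not regular is $o(K)$. For a regular index $i$, we have
\begin{equation}\label{eq:mass}
\sum_{F\text{ good}:\,i\in F}x_F\geq1+\mu-2\epsilon>1.
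\end{equation}
Let $I_t(i)$ be the intersection of all good candidates containing $i$. We obtain $G_t$ from $G_{t-1}$ by joining each regular $i$ to the other elements of $I_t(i)$.

The degrees remain bounded. Indeed, $|I_t(i)|\leq J$. Moreover, if $j\in I_t(i)$, then $j$ is not bad, and the candidates containing both $i$ and $j$ have weight more than $1$. The candidates containing $j$ have weight at most $2+\mu$. So $j$ belongs to $I_t(i)$ for at most $J(2+\mu)$ indices $i$.

\begin{lemma}\label{lem:core}
Let $i$ be regular in round $t$, and let $I:=I_t(i)$. Then (a) any two elements of $I$ are at distance more than $D$ in $G_{t-1}$, and (b) every good candidate $F$ containing $i$ satisfies $|W_F\cap I|\geq d$.
\end{lemma}

\begin{proof}
Let $j\in I$. By~\eqref{eq:basic} and~\eqref{eq:mass}, $j$ is a helper of some good candidate containing $i$. This candidate contains $I$ and is not crowded. This proves (a).

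For (b), let $\sigma(U):=f(U)-y(U)$. This function is nonnegative and submodular, so $\sigma(U\cap V)\leq\sigma(U)+\sigma(V)$. Every good candidate satisfies
\begin{equation}\label{eq:tight}
M\geq f(S_F)=f(F)\geq y(F)\geq M-2J\epsilon,
\end{equation}
and hence $\sigma(F)\leq2J\epsilon$. Since candidates have $J$ elements, $I$ is the intersection of at most $J$ good candidates. Therefore, $\sigma(I)\leq2J^2\epsilon$, and $f(I)\leq\rho|I|+2J\epsilon+2J^2\epsilon$.

Let $F$ be a good candidate containing $i$. Combining $f(S_F)\leq f(I)+|S_F\setminus I|$ with~\eqref{eq:tight}, we get
\[
|S_F\cap I|\leq f(I)+2J\epsilon\leq\rho|I|+6J^2\epsilon<\rho|I|+1/J .
\]
Both $|S_F\cap I|$ and $\rho|I|$ are multiples of $1/J$, so $|S_F\cap I|\leq\rho|I|$. Consequently, $|W_F\cap I|\geq\nu:=\lceil D|I|/J\rceil$.

Multiply this inequality by $x_F$ and sum over the good candidates containing $i$. By~\eqref{eq:basic} and~\eqref{eq:mass}, we obtain $(1+\mu-2\epsilon)\nu\leq|I|$. Since $1+\mu=J/D$ and $\nu\leq J$, it follows that
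\[
\nu\leq D|I|/J+2J\epsilon<D|I|/J+1/J .
\]
Thus, $\nu=D|I|/J=d|I|/T$. As $d$ and $T$ are coprime, $\nu$ is a positive multiple of $d$. This proves (b).
\end{proof}

The probability that $(\bW,\bS_t)$ is not good is $D/K$ times the expected weight of the candidates that are not good, and hence is $o(1)$. By individual privacy, the probability that $\bW$ contains an index that is not regular is also $o(1)$. For large $K$, we can therefore fix an outcome in which neither event occurs in any round. Let $W$ be the demand in this outcome.

We claim that every component of the induced graph $G_t[W]$ has at least $d^t$ vertices. This is clear for $t=0$. For $t\geq1$ and $w\in W$, Lemma~\ref{lem:core} shows that $W\cap I_t(w)$ meets at least $d$ different components of $G_{t-1}[W]$. All of these lie in the component of $w$ in $G_t[W]$. The claim follows by induction, and taking $t=N$ gives $d^N\leq D$.

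\section{Proof of Theorem~\ref{thm:long}}\label{sec:long}
We first bound the saving in one round. Fix $t$ and a realization of $\bQ^t$, and let $U:=\{i:\beta_i>2\}$. For a candidate $F$ and a helper $s\in S_F$, let $e_F(s)$ be the total weight of the candidates $F'$ such that $s\in W_{F'}$ and $W_{F'}\cap W_F\neq\emptyset$. By~\eqref{eq:basic}, $e_F(s)\leq1$. Define
\[
\Delta_t:=\sum_Fx_F\sum_{s\in S_F\setminus U}e_F(s).
\]

\begin{lemma}\label{lem:half}
$f([K])\leq(\mu K+\Delta_t)/2$.
\end{lemma}

\begin{proof}
Give each candidate $F$ an independent exponential clock of rate $x_F$. Let $Z_\tau$ be the union of $U$ and the sets $W_F$ of all candidates that have rung by time $\tau$. Then $\phi(\tau):=\E f(Z_\tau)$ satisfies
\[
\phi(0)\leq|U|\leq\frac12\sum_{i\in U}\beta_i,\qquad\phi(\infty)=f([K]),\qquad\phi'(\tau)=\sum_Fx_F\,\E f(W_F\mid Z_\tau).
\]

Fix $F$, and write $W_F=\{w_1,\dots,w_D\}$. Define $Z'_\tau\subseteq Z_\tau$ in the same way as $Z_\tau$, but using only the candidates $F'$ with $W_{F'}\cap W_F=\emptyset$. By the chain rule and submodularity,
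\[
f(W_F\mid Z_\tau)\leq\sum_{j=1}^D\mathbf{1}[w_j\notin Z_\tau]\;f\big(\{w_j\}\mid Z'_\tau\cup\{w_1,\dots,w_{j-1}\}\big).
\]
The event $w_j\notin Z_\tau$ has probability at most $e^{-\tau}$ by~\eqref{eq:basic}. It depends only on clocks that are not used in $Z'_\tau$. Since $f(W_F\mid S_F)=0$, we obtain
\[
\E f(W_F\mid Z_\tau)\leq e^{-\tau}\,\E f(W_F\mid Z'_\tau)\leq e^{-\tau}\,\E|S_F\setminus Z'_\tau|=\sum_{s\in S_F\setminus U}e^{-(2-e_F(s))\tau}.
\]
The equality holds because the clocks that can place $s$ in $Z'_\tau$ have total rate $1-e_F(s)$. Integrate over $\tau\geq0$, and use $1/(2-z)\leq(1+z)/2$ for $0\leq z\leq1$. This gives $\phi(\infty)-\phi(0)\leq\frac12\sum_{i\notin U}\beta_i+\frac12\Delta_t$. Adding the bound on $\phi(0)$ completes the proof.
\end{proof}

By Lemma~\ref{lem:half}, the cost of any $N$-round protocol is at least
\begin{equation}\label{eq:cost}
\Big(1-\frac\mu2\Big)K-\frac1{2N}\sum_{t=1}^N\E\Delta_t .
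\end{equation}
We bound the sum in two ways. For $i\neq j$, let
\[
a_t(i,j):=\frac KD\,\PP(i,j\in\bW\mid\bQ^t),\qquad b_t(i,j):=\frac KD\,\PP(i\in\bW,\,j\in\bS_t\mid\bQ^t).
\]
By individual privacy, both quantities lie in $[0,1]$, and $\sum_{j\neq i}a_t(i,j)=D-1$.

\emph{Proof of~\eqref{eq:long}:}
Since $e_F(s)\leq\sum_{w\in W_F}a_t(w,s)$, we have $\Delta_t\leq\sum_{i\neq j}a_t(i,j)b_t(i,j)$. Fix $i\neq j$ and omit them from the notation. Given $\bW$, the set $\bS_t$ is uniform and independent of $\bQ^{t-1}$. Hence $\E[b_t\mid\bQ^{t-1}]\leq M/(K-D)$, and
\[
\E[a_tb_t]\leq\E|a_t-a_{t-1}|+\frac M{K-D}\,\E a_{t-1}.
\]
The sequence $a_0,a_1,\dots,a_N$ is a martingale with values in $[0,1]$. Thus, $\sum_t\E(a_t-a_{t-1})^2\leq1$, and the Cauchy--Schwarz inequality gives $\sum_t\E|a_t-a_{t-1}|\leq\sqrt N$. Summing over all $i\neq j$, we get
\[
\frac1N\sum_t\E\Delta_t\leq\frac{K^2}{\sqrt N}+\frac{(D-1)MK}{K-D}.
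\]
Substituting this into~\eqref{eq:cost} and letting $N\to\infty$ proves~\eqref{eq:long}.

\emph{Proof of~\eqref{eq:finite}:}
Fix $N$ and $\eta>0$. Now let $G_t$ be the graph that joins $i$ and $j$ if $a_r(i,j)\geq\eta$ for some $r\in[t]$. These graphs are nested, $G_t$ is determined by $\bQ^t$, and all degrees are at most $N(D-1)/\eta$.

Let $W$ be any $D$-set. Inside each component of $G_t[W]$, choose a largest component of $G_{t-1}[W]$ and call its elements \emph{heavy}. Call the other elements of $W$ \emph{light}, and let $n_t(W)$ be their number. The component of a light element at least doubles in size in round $t$. Each element is therefore light in at most $\log_2D$ rounds, so
\begin{equation}\label{eq:light}
\sum_tn_t(W)\leq D\log_2D.
\end{equation}

By definition, $\Delta_t$ is the sum of $x_Fx_{F'}$ over all triples $(F,F',s)$ such that $s\in(S_F\cap W_{F'})\setminus U$ and $W_F\cap W_{F'}\neq\emptyset$. For each triple, choose an element $w\in W_F\cap W_{F'}$. The triples in which $F$ is crowded with respect to $G_{t-1}$ contribute $O(1)$ in expectation, by Lemma~\ref{lem:fresh} and the bound $e_F(s)\leq1$. The triples with $a_t(w,s)<\eta$ contribute at most $\sum_Fx_F\,MD\eta=\eta MK$.

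In each remaining triple, $w$ and $s$ lie in the same component of $G_t[W_{F'}]$. Since $F$ is not crowded, they lie in different components of $G_{t-1}[W_{F'}]$. So at least one of them is light in $W_{F'}$. Fix $F'$, and consider two cases:
\begin{itemize}
\item For a given light $s$, the possible candidates $F$ have total weight at most $\beta_s\leq2$.
\item For a given light $w$, the possible candidates $F$ have total weight at most $1$. Each of them admits at most one heavy $s$. This is because the possible heavy elements lie in one component of $G_{t-1}[W_{F'}]$, and $F$ is not crowded.
\end{itemize}
The remaining triples thus contribute at most $3\sum_{F'}x_{F'}n_t(W_{F'})=(3K/D)\,\E[n_t(\bW)\mid\bQ^t]$. By~\eqref{eq:light},
\[
\sum_t\E\Delta_t\leq3K\log_2D+N\eta MK+O(1),
\]
where the last term is bounded uniformly over protocols. Substituting this into~\eqref{eq:cost}, and letting $K\to\infty$ and then $\eta\to0$, proves~\eqref{eq:finite}.

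\section{Proof of Theorem~\ref{thm:col}}\label{sec:col}
In this section, we present the Column-and-Code protocol. Choose $m_1,\dots,m_D\in\{k,k+1\}$ with sum $M$, so that $c=\frac1D\sum_j1/(m_j+1)$. Let $h:=(k+1)(k+2)$, and let $p$ be the least prime such that $p\geq\max\{D,h\}$.

A \emph{tile} has $ph$ columns, indexed by $(u,v)\in\mathbb{Z}_p\times[h]$, and each column has $D$ entries. For each $j\in[D]$, cut $[h]$ into intervals of length $m_j+1$. For each such interval $V$ and each $u\in\mathbb{Z}_p$, the $j$th entries of the columns $(u+jv,v)$, $v\in V$, form a \emph{group}. The groups partition the tile, and their number is $c$ times the number of entries.

Two different columns $(u,v)$ and $(u',v')$ meet at most one common group. Indeed, a common group requires $v\neq v'$ and $u-u'=j(v-v')$ modulo $p$, and this determines $j$. Hence the $D$ groups that meet a column contain $M$ further entries, and these lie in $M$ different other columns. We call these entries the \emph{mates} of the column.

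Write $K=PD+r$, where $ph\mid P$ and $D\leq r<D+phD$. We may assume that $P>0$, since otherwise $K=O(1)$ and the user can download everything. A \emph{split} is a partition of $[K]$ into $P$ columns of size $D$ and a distinguished \emph{reserve} of size $r$.

Given a split, choose a uniformly random bijection from the entries of $P/(ph)$ disjoint tiles to the indices outside the reserve, subject to mapping columns onto columns. The resulting partition into groups is a random \emph{layout}. An $M$-set is \emph{scattered} for a column $C$ if its elements lie in $M$ different columns other than $C$. The permutations that preserve the split and fix $C$ act transitively on these sets, and preserve the distribution of the layout. So the set of mates of $C$ is uniform over the sets that are scattered for $C$.

Let $p_0$ be the probability that a uniformly random $M$-subset of $[K]\setminus C$ is not scattered for $C$. This probability is the same for all splits and columns, and $p_0=O(1/K)$.

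\textbf{Setup:} Consider the experiment that first draws a uniformly random split. With probability $r/K$, it takes the demand to be a uniformly random $D$-subset of the reserve. Otherwise, it takes the demand to be a uniformly random column. By symmetry, this demand is a uniformly random $D$-subset of $[K]$. The user draws a split from its conditional distribution given the actual demand $\bW$, and includes it in the first query. Each round then consists of three steps.

\textbf{Step 1:} Suppose that $\bW$ is a column. If $\bS_t$ is scattered for $\bW$, the user sends a new random layout, conditioned on the mates of $\bW$ being $\bS_t$. If not, the user sends the word \textsf{all}. Suppose instead that $\bW$ lies in the reserve. Then the user sends \textsf{all} with probability $p_0$, and otherwise sends a new unconditioned random layout.

\textbf{Step 2:} In response to a layout, the server returns the messages in the reserve and the sum of the messages in each group. In response to \textsf{all}, it returns all $K$ messages.

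\textbf{Step 3:} Each demanded message is either returned directly, or belongs to a group whose other members are in $\bS_t$. In the latter case, the user subtracts these members from the sum.

Recoverability follows from Step~3. The cost is at most $cPD+r+p_0K\leq cK+O(1)$.

To verify privacy, condition on the split, on $\bW$, and on the outputs of Step~1 in the earlier rounds. The output of Step~1 is then \textsf{all} with probability $p_0$. Otherwise, it is a layout with the unconditioned distribution, because a scattered $\bS_t$ has the same distribution as the mates of $\bW$. The whole sequence of outputs is therefore independent of $\bW$ given the split.

Given the split, an index in the reserve is demanded with probability $(r/K)(D/r)=D/K$. Any other index is demanded with probability $(PD/K)(1/P)=D/K$. Thus, the individual privacy condition holds in every round.

\section{Proof of Theorem~\ref{thm:refl}}\label{sec:refl}
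In this section, we present the Reflect-and-Code protocol. Since $d=2$, we have $T=2+2\mu\geq3$.

The case of $D=4$, $M=2$, and $N=2$ illustrates the idea. Place the messages on the edges of disjoint three-dimensional cubes, whose vertices are properly colored black and white. The demand consists of the four edges of a face. In the first round, the three edges at each black vertex form a group. In the second round, the white vertices are used instead. The two helpers of the second round then belong to different groups of the first round, and neither group meets the demand. This is how fresh side information is typically positioned.

For the general construction, let $\omega:=2\cos(\pi/T)$, and let $e_0,\dots,e_N$ be the standard basis of $\mathbb{R}^{N+1}$. Let $\alpha_0:=2e_0-\omega(e_1+\dots+e_N)$, and let $\alpha_t:=2e_t-\omega e_0$ for $t\in[N]$. Define the linear maps
\[
g(v):=v-v_0\alpha_0,\qquad h_t(v):=v-v_t\alpha_t .
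\]
These are the generators of a Coxeter group in the dual of its geometric representation~\cite[Secs.~5.3 and~5.13]{Humphreys}. In particular,
\[
g^2=h_t^2=1,\qquad h_sh_t=h_th_s,\qquad(gh_t)^T=1 .
\]
Let $H_t$ be the set of products of subsets of $\{h_1,\dots,h_t\}$.

Fix $t$, and let $z_0:=1$, $z_1:=h_t$, $z_2:=gh_t$, $z_3:=h_tgh_t$, and so on. The elements $z_0,\dots,z_{T-1}$ represent the left cosets of $\langle g\rangle$ in the dihedral group $\langle g,h_t\rangle$. We claim that the vectors
\begin{equation}\label{eq:vectors}
e_t,\qquad h_te_t,\qquad uz_je_t\quad(u\in H_{t-1},\ 2\leq j<T)
\end{equation}
are pairwise distinct.

To see this, let $\lambda_j:=\sin(j\pi/T)/\sin(\pi/T)$, so that $\omega\lambda_j-\lambda_{j-1}=\lambda_{j+1}$. Apply $h_t,g,h_t,\dots$ in turn to $e_t$, and consider the coordinates $0$ and $t$. By induction, just before the $j$th map is applied, the coordinate that it negates equals $\lambda_j$, and the other one equals $-\lambda_{j-1}$. Hence
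\[
z_je_t=e_t-\xi_j\alpha_0-\xi'_j\alpha_t,
\]
where $\xi_j$ and $\xi'_j$ are the sums of $\lambda_i$ over the even and the odd $i\in[j]$, respectively. The vectors $\alpha_0$ and $\alpha_t$ are linearly independent, and $\lambda_i>0$ for $0<i<T$. So $z_0e_t,\dots,z_{T-1}e_t$ are distinct.

Moreover, the coordinates $1,\dots,t-1$ of $z_je_t$ all equal $\omega\xi_j$, which is zero for $j\leq1$ and positive for $2\leq j<T$. Among these coordinates, $u\in H_{t-1}$ negates exactly those that correspond to its factors. For $j\geq2$, the signs therefore determine $u$, and then the vector determines $j$. This proves the claim.

All of the matrices and vectors above have entries in $\mathbb{Z}[\omega]$. Since $\omega$ is an algebraic integer, this ring is a free abelian group of finite rank. Reduce the entries modulo an integer so large that, for every $t$, the vectors in~\eqref{eq:vectors} remain distinct. We keep the same symbols for the reduced matrices. The groups $\Gamma_t:=\langle g,h_1,\dots,h_t\rangle$, $0\leq t\leq N$, are now finite.

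The \emph{template} is the set of left cosets of $\Gamma_0$ in $\Gamma_N$, which we call \emph{points}. Let $K_0$ be their number. A \emph{$t$-cell} is the set of points in a left coset of $\Gamma_t$. A \emph{$t$-group} is the set of points in a left coset of $\langle g,h_t\rangle$. Each $t$-group has exactly $T$ points, because $g$ fixes $e_t$ and the vectors $z_je_t$ are distinct. The $t$-cells are the connected components formed by the $r$-groups with $r\leq t$. Left multiplication preserves cells and groups, and is transitive on points. For $\gamma\in\Gamma_N$, the \emph{cube} of $\gamma$ is $\{\gamma u\Gamma_0:u\in H_N\}$.

\begin{lemma}\label{lem:cube}
Let $t\in[N]$. A cube has $2^N$ points and meets exactly $2^{N-t+1}$ of the $(t-1)$-cells. It meets $2^{N-1}$ of the $t$-groups, each in two points. The other points of these groups lie in pairwise different $(t-1)$-cells, none of which meets the cube.
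\end{lemma}

\begin{proof}
We may take $\gamma=1$. Since $\Gamma_{t-1}$ fixes $e_t$, the distinctness in~\eqref{eq:vectors} shows that
\begin{equation}\label{eq:cells}
\Gamma_{t-1},\qquad h_t\Gamma_{t-1},\qquad uz_j\Gamma_{t-1}\quad(u\in H_{t-1},\ 2\leq j<T)
\end{equation}
are different $(t-1)$-cells inside the $t$-cell $\Gamma_t$. Let $u'$ range over the products of subsets of $\{h_{t+1},\dots,h_N\}$. By downward induction on $t$, using the first two cells in~\eqref{eq:cells}, the $2^{N-t}$ cells $u'\Gamma_t$ are different for all $0\leq t\leq N$. This proves the first assertion.

Inside $u'\Gamma_t$, the $t$-groups that meet the cube are $\{u'uz_j\Gamma_0:0\leq j<T\}$ for $u\in H_{t-1}$. The points with $j\leq1$ are the points of the cube in this $t$-cell. They lie in $u'\Gamma_{t-1}$ and $u'h_t\Gamma_{t-1}$, because $u$ commutes with $h_t$. The other assertions now follow from~\eqref{eq:cells}.
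\end{proof}

Let $K$ be a large multiple of $K_0$; for bounded $K$, the user can download everything. Consider the following \emph{ideal experiment}. Identify $[K]$ with $K/K_0$ disjoint copies of the template by a uniformly random bijection. Independently, choose $D/2^N$ different copies uniformly at random, and in each choose the cube of an independent, uniformly random $\gamma$. Let $\bW$ be the union of these cubes. Let $\bQ_t$ be the partition of $[K]$ into $t$-groups. Let $\bS_t$ consist of the points outside $\bW$ in the $t$-groups that meet $\bW$.

By Lemma~\ref{lem:cube}, $|\bW|=D$ and $|\bS_t|=(T-2)D/2=M$. The demand is a uniformly random $D$-set. By transitivity, every index is demanded with probability $D/K$ given the bijection, and hence also given $\bQ^t$.

Given $(\bW,\bQ^{t-1})$, call an $M$-set \emph{admissible} if its elements lie in different $(t-1)$-cells, none of which meets $\bW$. By Lemma~\ref{lem:cube}, $\bS_t$ is admissible, and the number of cells meeting $\bW$ is constant. All $(t-1)$-cells have the same bounded size. So the admissible sets form a fraction $1-p_t$ of the $M$-subsets of $[K]\setminus\bW$, where $p_t=O(1/K)$ does not depend on $(\bW,\bQ^{t-1})$.

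In the ideal experiment, $\bS_t$ is uniform over the admissible sets given $(\bW,\bS_1,\dots,\bS_{t-1},\bQ^{t-1})$. To verify this, consider the permutations of $[K]$ that preserve $\bQ_1,\dots,\bQ_{t-1}$ and fix every point of the $(t-1)$-cells meeting $\bW$. They fix $\bW,\bS_1,\dots,\bS_{t-1}$, all of which lie in these cells. They act transitively on the admissible sets, because a left multiplication maps any cell to any other while sending a prescribed point to a prescribed point. Since the experiment is invariant under all permutations of $[K]$, uniformity follows.

Each round of the protocol consists of three steps.

\textbf{Step 1:} If \textsf{all} has not been sent before and the actual $\bS_t$ is admissible, the user draws $\bQ_t$ from its conditional distribution in the ideal experiment, given $(\bW,\bS_1,\dots,\bS_t,\bQ^{t-1})$. Otherwise, the user sends \textsf{all}.

\textbf{Step 2:} In response to a partition, the server returns two linear combinations of the messages in each group. The coefficients are the rows of a fixed generator matrix of a $[T,2]$ maximum distance separable code, which exists because $q\geq T$. In response to \textsf{all}, the server returns all $K$ messages.

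\textbf{Step 3:} If a partition was sent, each group that meets $\bW$ consists of two demanded indices and $T-2$ indices from $\bS_t$. The user removes the known messages and solves an invertible $2\times2$ system.

Recoverability follows from Step~3. The cost is at most $2K/T+K\sum_tp_t=DK/(D+M)+O(1)$.

It remains to verify privacy. Given the past and given that it is admissible, the actual $\bS_t$ is uniform over the admissible sets, just as in the ideal experiment. Moreover, if \textsf{all} has not been sent before, it is sent in round $t$ with probability $p_t$, whatever the demand and the past may be.

By induction, conditioned on \textsf{all} not being sent in the first $t$ rounds, $(\bW,\bS_1,\dots,\bS_t,\bQ^t)$ has the same distribution as in the ideal experiment. Conditioning further on \textsf{all} being sent in round $t+1$ does not change this distribution, and it determines all later queries. Every possible history therefore gives each index the probability $D/K$ of being demanded, as required.

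\end{document}
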